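# What a Repair Service Must Remember: Order-Independent Repair of Insertions in Knowledge and Action Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inconsistency-aware Knowledge and Action Base, a repair service runs after every action and discards facts until the ABox is consistent. The outcome may depend on the order in which facts arrived, even if actions only insert facts and the service is deterministic. We ask how much the service must remember, beyond the current ABox, to maintain under insertions a maximal consistent subset that does not depend on this order. We answer the question for every fixed *DL-Lite* TBox made of concept inclusions, concept disjointness and functionality assertions. Over $n$ individuals, the optimal number of bits for a deterministic service is $0$, $\tilde\Theta(n)$, $\tilde\Theta(n^{3/2})$ or $\Theta(n^2)$, where $\tilde\Theta$ hides logarithmic factors. All four cases occur, and the case of a TBox can be determined in polynomial time.

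## 1 Introduction

A *Knowledge and Action Base* (KAB) couples a Description Logic knowledge base with actions that update its ABox [Bagheri Hariri et al., 2013]. Calvanese et al. [2013] describe two ways for such a system to survive an inconsistent update. In the first, a *repair service* is called after each action and replaces the ABox by a consistent subset. In the second, the inconsistent ABox is stored, and repairs are consulted only when it is queried. They prove verification decidable for run-bounded systems in both cases. Later work compiles the repair step into ordinary actions [Calvanese et al., 2015].

The first approach forgets. A fact may be discarded in favour of a rival that is itself discarded later, and the first fact does not come back. Two runs that insert the same facts can thus end in different states, for reasons due only to the timing of the repairs. Storing every rejected fact removes this effect, but then nothing is ever discarded. This suggests a question that, to our knowledge, has not been asked: *how much must a repair service remember for the timing of its calls not to matter?*

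We answer it for deterministic services, actions that only insert facts, and *DL-Lite* TBoxes without role inclusions or role disjointness. For a fixed TBox and $n$ individuals, exactly one of the following holds for the optimal extra memory:

- it is zero;
- it lies between $\Omega(n)$ and $O(n\log^2 n)$;
- it lies between $\Omega(n^{3/2})$ and $O(n^{3/2}\log n)$;
- it is $\Theta(n^2)$, as for storing everything.

The lower bounds hold for every way of choosing repairs and every encoding of the memory. The exponent $3/2$ already arises from one functionality assertion and one disjointness assertion.

The closest work on repairs selects them by priorities on a static instance [Staworko et al., 2012; Bienvenu and Bourgaux, 2020], or repairs ABox streams by preferring recent facts, which is order-dependent by design [Proost and Bonte, 2026]. For services without memory, our requirement is the *path independence* of Plott [1973], and it is classical that taking the maximal elements of a partial order satisfies it. Metadata lower bounds in a similar spirit are known for replicated counters, sets and registers [Burckhardt et al., 2014]. There the visible behaviour is prescribed, whereas we optimize over all choices of repairs.

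For one TBox the exponent follows from known results. The repairs of a role that is functional in both directions are maximal matchings. Order-independent streaming algorithms yield simultaneous protocols [Feldman et al., 2010], so the lower bound of Assadi et al. [2015] gives $n^{2-o(1)}$. We adapt their construction to obtain $\Omega(n^2)$ in this case.

Full proofs are given in the appendix.

## 2 Preliminaries

### 2.1 *DL-Lite* Knowledge Bases

A *role* $R$ is a role name $P$ or its inverse $P^-$. A *concept* is a concept name $N$ or an expression $\exists R$. We denote concepts by lower-case letters. As in Section 2.1 of [Calvanese et al., 2013], a *TBox* $T$ is a finite set of assertions $p\sqsubseteq q$, $p\sqsubseteq\neg q$ and $(\mathsf{funct}\ R)$. An *ABox* is a finite set of facts $N(a)$ and $P(a,b)$. The semantics is the usual one, with unique names.

We fix $T$ and consider only the satisfiable concepts of its signature. Let $F_n$ be the set of facts over this signature and the individuals $1,\dots,n$ that are $T$-consistent on their own. Other facts occur in no repair, so all ABoxes below are subsets of $F_n$.

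**Conflicts.** For $p=\exists R$, we write $p^-$ for $\exists R^-$ and $p(a,b)$ for the fact $R(a,b)$. This fact has two *ends*, $(a,p)$ and $(b,p^-)$. The fact $N(a)$ has the single end $(a,N)$. An ABox *uses $p$ at $a$* if one of its facts has the end $(a,p)$.

The concept $\exists R$ is *functional* if $(\mathsf{funct}\ R)\in T$. Concepts $p,q$ are *adjacent*, or *neighbours*, written $p\sim q$, if $T\models p\sqsubseteq\neg q$. Two distinct facts *conflict* if they have ends $(a,p)$ and $(a,q)$ such that either $p\sim q$, or $p=q$ and $p$ is functional.

We use two results of Calvanese et al. [2007]. First, a subset of $F_n$ is $T$-consistent iff no two of its facts conflict. Second, concept satisfiability and the relation $\sim$ are computable in time polynomial in $T$.

### 2.2 Knowledge and Action Bases with Repairs

A *b-repair* of an ABox $A$ is a maximal $T$-consistent subset of $A$. The *c-repair* of $A$ is the intersection of its b-repairs [Lembo et al., 2010; Calvanese et al., 2013].

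We consider KABs whose actions only add facts, that is, whose delete lists in the syntax of [Calvanese et al., 2015] are empty. Such an action queries the current ABox $Y$, possibly calls external services, and produces a *batch* $B$ of facts. Under the b-repair semantics, the next ABox is a b-repair of $Y\cup B$. The initial ABox counts as the first batch. Nothing else about the action language will matter.

**Example 2.1.** Let $T=\{(\mathsf{funct}\ P),\ \exists P^-\sqsubseteq\neg\exists Q\}$, and consider $f=Q(b,d)$, $g=P(a,b)$ and $e=P(a,c)$. The fact $g$ conflicts with both others. Suppose the repair service prefers $f$ to $g$ and $g$ to $e$. Inserting $f,g,e$ one at a time yields $\{f,e\}$. Inserting $e,g,f$ yields $\{f\}$, which is not even a b-repair of the three facts. ∎

## 3 Order-Independent Repair Services

Fix $T$ and $n$. A *repair service with $h$ bits of memory* has states $(Y,w)$, where $Y\subseteq F_n$ is the *visible ABox* and $w\in\{0,1\}^h$. It starts in $(\emptyset,0^h)$. An arbitrary function of the current state and the incoming batch gives the next state.

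The service is *order-independent* if there is a function $\rho$, mapping every $A\subseteq F_n$ to a b-repair of $A$, such that after any batches $B_1,\dots,B_j$ the visible ABox is

$$\rho(B_1\cup\dots\cup B_j).$$

In other words, calling the service after every action has the same visible result as calling it once at the end. We write $h_T(n)$ for the least $h$ for which an order-independent service exists. Constants in asymptotic notation may depend on $T$. Storing all inserted facts gives $h_T(n)=O(n^2)$.

**Eager and deferred execution.** A KAB as in Section 2.2 can be executed *eagerly*, by passing each batch to the service. It can also be executed in *deferred* mode, by storing the union $A$ of all batches and evaluating every query over $\rho(A)$. If the service is order-independent with function $\rho$, then by induction the same actions and external results produce the same visible ABoxes in both modes. The two modes therefore satisfy the same temporal properties of the visible ABoxes.

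The cost $h_T(n)$ is due entirely to order independence. A service without memory can always show *some* b-repair of the union, by extending $Y$ to a maximal consistent subset of $Y\cup B$.

## 4 Classification of TBoxes

We distinguish the following kinds of roles and concepts.

- A role $R$ is *one-to-one* if $\exists R$ and $\exists R^-$ are both functional.
- A concept $p=\exists R$ is *free* if neither $p$ nor $p^-$ is functional.
- A concept $t=\exists R$ is a *target* if $t^-$ is functional and $t$ is not.
- A concept is *inert* if it is not functional and has no neighbour.

**Rankings.** A *transitive orientation* of a graph is a strict partial order whose comparable pairs are exactly the edges. Let $\mathcal S$ be the set of all concepts, or the set of free concepts. A *ranking* of $\mathcal S$ is a transitive orientation $>$ of $(\mathcal S,\sim)$ such that

$$\text{there are no } p,x,y\in\mathcal S \text{ with } x>p \text{ and } p^->y.$$

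Thus a role that can lose a conflict at one end cannot win one at the other. A ranking of the free concepts is *safe* if, for every target $t$,

$$t\sim q \text{ and } q>z \quad\text{imply}\quad t\sim z.$$

**Classes.** A TBox is of *class 2* if it has a one-to-one role or its free concepts have no safe ranking. Every other TBox is of

- *class 3/2*, if some target is adjacent to a free concept;
- *class 0*, if all targets are inert and the set of all concepts has a ranking;
- *class 1*, otherwise.

**Example 4.1.** The TBox $\{C\sqsubseteq\neg C'\}$ is of class 0. The TBox $\{(\mathsf{funct}\ P),\ \exists P^-\sqsubseteq\neg C\}$ is of class 1. Replacing the concept name $C$ by $\exists Q$ gives the TBox of Example 2.1, which is of class 3/2. The TBox $\{\exists Q\sqsubseteq\neg\exists Q^-\}$, which only says that a role has disjoint domain and range, has no ranking and is of class 2. ∎

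**Theorem 4.2.** *Let $T$ be a TBox as in Section 2.1. The memory needed by a deterministic order-independent repair service under insertions satisfies the following bounds.*

| Class of $T$ | Lower bound on $h_T(n)$ | Upper bound on $h_T(n)$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $1$ | $\Omega(n)$ | $O(n\log^2 n)$ |
| $3/2$ | $\Omega(n^{3/2})$ | $O(n^{3/2}\log n)$ |
| $2$ | $\Omega(n^2)$ | $O(n^2)$ |

Example 2.1 shows where the exponent $3/2$ comes from. The service keeps all $Q$-facts and, for each $a$, the first $\sqrt n$ facts $P(a,b)$. By forgetting the others, it commits itself to showing some fact $P(a,b)$ forever, and that fact hides the $Q$-facts at $b$. However, some set of $O(\sqrt n\log n)$ individuals meets all truncated lists. Large groups of $Q$-facts need to be hidden only there, at $n$ bits per individual.

For the converse, take about $\sqrt n$ disjoint complete bipartite blocks of $P$-facts, with about $\sqrt n$ individuals on each side. Remembering a block costs about $n$ bits. If the service forgets a fact $P(a,b)$ of a block, we insert $Q$-facts at all other successors of $a$. The service must then hide one of these groups, which again costs about $n$ bits.

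In general, hiding a fact may expose others that it had defeated and that are already forgotten. Safety ensures that the fact responsible for the hiding defeats those as well. The quadratic lower bound shows that this condition is necessary, by extracting a safe ranking from any service with little memory.

**Theorem 4.3.** *The class of a TBox can be computed in polynomial time.*

## 5 Certain Repairs

The same question can be asked for the c-repair, where there is nothing to choose. The answer is then uniform.

**Theorem 5.1.** *Suppose that $T$ has a functional concept or two adjacent concepts. Then $\Theta(n)$ bits are necessary and sufficient for a deterministic service whose visible ABox is always the c-repair of all facts inserted so far.*

Hence neither repair semantics is always the cheaper one. Among TBoxes with conflicts, b-repairs need less memory in class 0, and c-repairs need less in classes 3/2 and 2.

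## 6 Conclusion

We have determined, up to logarithmic factors, the memory that makes repair after every insertion agree with deferred repair. Only four rates occur, and they can be read off the disjointness graph and the functionality assertions. The logarithmic gaps in classes 1 and 3/2 remain open. Our results do not cover role inclusions, role disjointness, randomized services, or actions that delete facts.

## References

[Aingworth et al., 1999] D. Aingworth, C. Chekuri, P. Indyk, and R. Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). *SIAM J. on Computing*, 28(4), 1999.

[Alon and Linial, 1989] N. Alon and N. Linial. Cycles of length 0 modulo $k$ in directed graphs. *J. of Combinatorial Theory B*, 47, 1989.

[Assadi et al., 2015] S. Assadi, S. Khanna, Y. Li, and G. Yaroslavtsev. Tight bounds for linear sketches of approximate matchings. arXiv:1505.01467, 2015.

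[Bagheri Hariri et al., 2013] B. Bagheri Hariri, D. Calvanese, M. Montali, G. De Giacomo, R. De Masellis, and P. Felli. Description logic Knowledge and Action Bases. *J. of Artificial Intelligence Research*, 46, 2013.

[Bang-Jensen and Huang, 1995] J. Bang-Jensen and J. Huang. Quasi-transitive digraphs. *J. of Graph Theory*, 20(2), 1995.

[Bienvenu and Bourgaux, 2020] M. Bienvenu and C. Bourgaux. Querying and repairing inconsistent prioritized knowledge bases: Complexity analysis and links with abstract argumentation. In *Proc. of KR*, 2020.

[Burckhardt et al., 2014] S. Burckhardt, A. Gotsman, H. Yang, and M. Zawirski. Replicated data types: Specification, verification, optimality. In *Proc. of POPL*, 2014.

[Calvanese et al., 2007] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, and R. Rosati. Tractable reasoning and efficient query answering in description logics: The *DL-Lite* family. *J. of Automated Reasoning*, 39(3), 2007.

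[Calvanese et al., 2013] D. Calvanese, E. Kharlamov, M. Montali, A. Santoso, and D. Zheleznyakov. Verification of inconsistency-aware Knowledge and Action Bases. In *Proc. of IJCAI*, 2013. Extended version: arXiv:1304.6442.

[Calvanese et al., 2015] D. Calvanese, M. Montali, and A. Santoso. Verification of generalized inconsistency-aware Knowledge and Action Bases. In *Proc. of IJCAI*, 2015. Extended version: arXiv:1504.08108.

[Feldman et al., 2010] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. on Algorithms*, 6(4), 2010.

[Ghouila-Houri, 1962] A. Ghouila-Houri. Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre. *C. R. Acad. Sci. Paris*, 254, 1962.

[Lembo et al., 2010] D. Lembo, M. Lenzerini, R. Rosati, M. Ruzzi, and D. F. Savo. Inconsistency-tolerant semantics for description logics. In *Proc. of RR*, 2010.

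[Plott, 1973] C. R. Plott. Path independence, rationality, and social choice. *Econometrica*, 41(6), 1973.

[Proost and Bonte, 2026] C. Proost and P. Bonte. Incremental, inconsistency-resilient reasoning over Description Logic Abox streams. arXiv:2603.01799, 2026.

[Staworko et al., 2012] S. Staworko, J. Chomicki, and J. Marcinkowski. Prioritized repairing and consistent query answering in relational databases. *Annals of Mathematics and Artificial Intelligence*, 64, 2012.

## A Alive Facts and Counting

In all lower bounds, $n$ is large and we fix an order-independent service with $h$ bits and function $\rho$. Since $\rho(A)$ is a b-repair, a fact of $A$ is missing from $\rho(A)$ iff it conflicts with a fact of $\rho(A)$.

A fact $f\in A$ is *alive in $A$* if $f\in\rho(X)$ for some $X\supseteq A$, and *dead in $A$* otherwise. A dead fact is dead in every superset. An alive fact is alive in every subset that contains it.

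**Lemma A.1.** *Let $A_0$ and $W$ be disjoint ABoxes such that every fact of $W$ is alive in $A_0\cup W$.*

1. *The batches $A_0\cup W'$, for $W'\subseteq W$, lead from the initial state to pairwise distinct states.*
2. *If, for every $W'\subseteq W$, every consistent superset of $\rho(A_0\cup W')$ omits at least $\lambda$ facts of $W$, then $h\ge\lambda-O(n\log n)$.*

*Proof.* (1) Let $f\in W'\setminus W''$, and take $X\supseteq A_0\cup W$ with $f\in\rho(X)$. After the further batch $X\setminus\{f\}$, the fact $f$ is visible if the first batch was $A_0\cup W'$, but not if it was $A_0\cup W''$.

(2) A maximal consistent subset $Z$ of $F_n$ is determined by the ends it uses and by its $O(n)$ facts that have a functional end. Indeed, any other fact belongs to $Z$ iff, for each of its ends $(a,p)$, $Z$ uses no neighbour of $p$ at $a$. So there are $2^{O(n\log n)}$ such sets $Z$.

Let $A=A_0\cup W'$, and extend $\rho(A)$ to such a set $Z$. By maximality, $\rho(A)=A\cap Z$. Hence $\rho(A)$ is determined by $Z$ and $W'\cap Z$, where $|W\cap Z|\le|W|-\lambda$. Counting states and using (1) gives $2^{|W|}\le 2^h\cdot 2^{O(n\log n)}\cdot 2^{|W|-\lambda}$. ∎

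Call $W$ *$\lambda$-hard* if all its facts are alive in $W$ and every consistent set omits at least $\lambda$ of them. Taking $A_0=\emptyset$, a $\lambda$-hard set gives $h\ge\lambda-O(n\log n)$.

## B Services Without Memory

Note that $T$ is of class 0 iff the set of all concepts has a ranking and $s^-$ is inert for every functional $s$. Indeed, these conditions exclude one-to-one roles, and the ranking restricts to a ranking of the free concepts that is vacuously safe.

**Lemma B.1.** *If $T$ is of class 0, then $h_T(n)=0$.*

*Proof.* Fix a ranking $>$ of all concepts and a linear order on $F_n$. For distinct facts, let $f\succ g$ if they have ends $(a,p)$ and $(a,q)$, respectively, with $p>q$, or if they share a functional end and $f$ precedes $g$. Two facts are comparable iff they conflict.

We show that $\succ$ is transitive. Let $f\succ g\succ e$. Suppose the two comparisons use different ends of $g$, with concepts $q$ and $q^-$. Neither concept is inert, so neither is functional. Then $x>q$ and $q^->y$ for some $x,y$, which a ranking excludes.

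So both comparisons use one end $(a,q)$ of $g$, and $f,e$ have ends $(a,p),(a,r)$ with $p\ge q\ge r$. If $p>r$, then $f\ne e$, because $f$ is consistent, and so $f\succ e$. If $p=q=r$, this concept is functional and $f$ precedes $e$, so again $f\succ e$.

Let $\rho(A)$ be the set of $\succ$-maximal facts of $A$. It is consistent, and every other fact of $A$ lies below one of its members, so it is a b-repair. Moreover $\rho(\rho(A)\cup B)=\rho(A\cup B)$, so no memory is needed. ∎

**Lemma B.2.** *If $T$ is not of class 0, then $h_T(n)=\Omega(n)$.*

*Proof.* **A finite obstruction.** Let $n_0$ be a sufficiently large constant. We claim that the conflict graph on $F_{n_0}$ has no transitive orientation. Suppose that $\succ$ is one.

First let $s$ be functional, and take distinct individuals $a,b_1,b_2,b_3$. The facts $f_i=s(a,b_i)$ conflict pairwise, so we may assume $f_1\succ f_2\succ f_3$. If $s^-$ is not inert, some fact $e$ conflicts with $f_2$ at $b_2$ and mentions none of $a,b_1,b_3$. Then $e\succ f_2$ gives $e\succ f_3$, and $f_2\succ e$ gives $f_1\succ e$. Both are impossible, so $s^-$ is inert.

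Next, for many individuals $a$ and every concept $p$, choose a fact $e_{a,p}$ with the end $(a,p)$. Its other end, if any, is at an individual used nowhere else. For each $a$, these facts induce a transitive orientation of $\sim$. By pigeonhole, two individuals $a\ne b$ induce the same orientation $>$.

Suppose $x>p$ and $p^->y$. Neither $p$ nor $p^-$ is inert, so neither is functional. Thus $f=p(a,b)$ conflicts with $e_{a,x}$ and $e_{b,y}$, but not with $e_{a,p}$ or $e_{b,p^-}$. As $e_{a,x}\succ e_{a,p}$, transitivity forces $e_{a,x}\succ f$. As $e_{b,p^-}\succ e_{b,y}$, it forces $f\succ e_{b,y}$. Hence $e_{a,x}\succ e_{b,y}$, although these facts share no individual. So $>$ is a ranking and $T$ is of class 0. This contradiction proves the claim.

**Many copies.** Take $m=\lfloor n/n_0\rfloor$ copies $F^1,\dots,F^m$ of $F_{n_0}$ on disjoint sets of individuals. Let $E^i$ be the union of the copies other than $F^i$. For conflicting $f,g\in F^i$, write $f\to g$ if $g$ is dead in $\{f,g\}\cup E^i$.

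Suppose $f\to g\to e$. Then $g$ and $e$ are missing from $\rho(\{f,g,e\}\cup E^i)$. So this repair contains $f$, and $f$ conflicts with $e$. In particular, $f\ne e$ and $e\to f$ fails. If every conflicting pair in $F^i$ carried an arrow, then $\to$ would therefore be a transitive orientation.

So each $F^i$ has conflicting facts $f_i,g_i$ that are both alive in $\{f_i,g_i\}\cup E^i$. All facts of $W=\bigcup_i\{f_i,g_i\}$ are then alive in $W$. The set $W$ has $4^m$ subsets, of which $3^m$ are consistent. Lemma A.1(1) gives $2^h\ge(4/3)^m$. ∎

## C Services with Subquadratic Memory

The construction combines two familiar devices: a degree threshold with a small hitting set, as in [Aingworth et al., 1999], and a random colouring that controls the parity of directed cycles, as in [Alon and Linial, 1989].

**Lemma C.1.** *If $T$ is of class 1, then $h_T(n)=O(n\log^2n)$. If $T$ is of class 3/2, then $h_T(n)=O(n^{3/2}\log n)$.*

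*Proof.* Let $n$ be large, and fix a safe ranking $>$ of the free concepts. Call a free concept $p$ *strong* if $p>y$ for some $y$. In that case $p^-$ is maximal, by the definition of a ranking.

Let $\Lambda$ consist of the targets and, in class 3/2 only, the inverses of the strong concepts. No member of $\Lambda$ is functional, and

$$t\in\Lambda,\quad t\sim q,\quad q>z\qquad\text{imply}\qquad t\sim z. \tag{1}$$

For targets this is safety. For a maximal free concept $t$ it follows from $t>q>z$.

In class 1, put $\ell=1$ and $k=\lceil 8(|\Lambda|+1)\ln n\rceil$. In class 3/2, put $\ell=k=\lceil\sqrt n\rceil$.

**What is retained.** Let $A$ be the set of all inserted facts. A *link* is a fact $p(a,b)$ with $a\ne b$. For $p$ free or functional, the *list* of $(a,p)$ consists of the first links $p(a,b)\in A$ in the order of $b$. It holds up to $\ell$ links if $p$ is free, and up to $k$ if $p$ is functional. The end $(a,p)$ is *full* if its list reaches this size.

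An end $(a,q)$ is *closed* if

- $q$ is functional and $(a,q)$ is full, or
- $q$ is free and $(a,p)$ is full for some $p>q$.

Let $M$ be the set of links $p(a,b)\in A$ that have $p$ free and no closed end. Let $K(A)$ consist of $M$, all lists, and all facts of $A$ that are not links. As no role is one-to-one, every fact of $A\setminus K(A)$ has a closed end.

The ABoxes $K(A)\cup B$ and $A\cup B$ have the same lists, hence the same closed ends. Ends closed in $A$ remain closed in $A\cup B$. Therefore

$$K(K(A)\cup B)=K(A\cup B). \tag{2}$$

The lists and $M$ can be computed from $K=K(A)$. We now define $\rho(A)$ from $K$ alone, resolving every choice by a fixed rule.

**The core.** Starting from $M$, repeatedly pick an end that belongs to at least one but fewer than $\ell$ remaining links, and delete these links. This removes $O(n\ell)$ links and leaves a set $M^*$. Let $\mathrm{core}(a)$ be the set of concepts that $M^*$ uses at $a$, and put

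$$\mathrm{top}(a)=\mathrm{core}(a)\cup\{p \mid p \text{ is strong, and } (a,p) \text{ is full and not closed}\}.$$

For every $p\in\mathrm{top}(a)$, the end $(a,p)$ is full and not closed. So the members of $\mathrm{top}(a)$ are pairwise non-adjacent.

In class 1 we have $M^*=M$ and $\mathrm{top}(a)=\mathrm{core}(a)$. Indeed, if $p$ is strong then $p^-$ is maximal, so the end $(b,p^-)$ of a link $p(a,b)$ is never closed.

**Labels.** We choose a set $D$ of individuals and give each $b\in D$ a label $(t_b,\varepsilon_b)\in\Lambda\times\{+,-\}$, such that:

- **(L1)** For each full $(a,p)$ with $p^-\in\Lambda$ and each sign $\varepsilon$, the list of $(a,p)$ contains a link $p(a,b)$ with $b$ labelled $(p^-,\varepsilon)$.
- **(L2)** In class 3/2, $|D|=O(\sqrt n\log n)$, and for each $a$ and $p\in\mathrm{core}(a)$ there is a link $p(a,b)\in M^*$ with $b\notin D$.

To see that this is possible, label the individuals independently, using each label with probability $(2\ln n)/k$. An individual is labelled with probability at most $1/2$. The lists in (L1) have size $k$, so each of its $O(n)$ conditions fails with probability at most $n^{-2}$. Each of the $O(n)$ conditions on links in (L2) fails with probability at most $2^{-\ell}$. Finally, $|D|$ exceeds twice its expectation with probability at most $1/2$. These probabilities sum to less than 1.

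**Profiles.** Obtain $\sigma_0(a)$ from $\mathrm{top}(a)$ by adding functional concepts $p$ with $(a,p)$ full, keeping the set pairwise non-adjacent, until no more can be added. For $a\in D$, define $\sigma_1(a)$ in the same way, except that the neighbours of $t_a$ are removed from $\mathrm{top}(a)$ and are never added.

Let $p\notin\mathrm{core}(a)$ belong to one of these sets. Then $(a,p)$ is full and $p^-\in\Lambda$. By (L1), we can choose a *partner* $b=\beta(a,p)$ such that $p(a,b)$ is in the list of $(a,p)$ and $t_b=p^-$. If $a\in D$, we also require

$$\varepsilon_b=\varepsilon_a \text{ if } p\in\sigma_1(a),\qquad \varepsilon_b=-\varepsilon_a \text{ otherwise}.$$

We look for bits $\xi_a$, with $\xi_a=0$ for $a\notin D$, such that for every $b\in D$,

$$\xi_b=1\iff b=\beta(a,p)\text{ for some } a \text{ and some } p\in\sigma_{\xi_a}(a)\setminus\mathrm{core}(a). \tag{3}$$

Order $\{0,1\}^D$ coordinatewise, with $0<1$ at individuals of sign $+$ and $1<0$ at those of sign $-$. For $a\in D$, the truth value of $p\in\sigma_{\xi_a}(a)$ is non-decreasing in $\xi_a$ if $p\in\sigma_1(a)$, and non-increasing otherwise. For $a\notin D$ it is constant. By the choice of signs, the right-hand sides of (3) define a monotone map on this finite lattice, so the map has a fixed point $\xi$. Write $\sigma(a)=\sigma_{\xi_a}(a)$.

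**The repair.** Let $Y_0\subseteq K$ consist of

- the links $p(a,\beta(a,p))$ with $p\in\sigma(a)\setminus\mathrm{core}(a)$, and
- the links $p(a,b)\in M^*$ with $p\in\sigma(a)$ and $p^-\in\sigma(b)$.

Put $\tau(a)=\sigma(a)$ if $\xi_a=0$, and $\tau(a)=\sigma(a)\cup\{t_a\}$ if $\xi_a=1$. We claim that $Y_0$ uses at $a$ exactly the concepts of $\tau(a)$.

By (3), it uses no others, and it uses $t_a$ when $\xi_a=1$. It uses the concepts of $\sigma(a)\setminus\mathrm{core}(a)$ by definition. It remains to consider $p\in\sigma(a)\cap\mathrm{core}(a)$. In class 3/2, (L2) provides a link $p(a,b)\in M^*$ with $b\notin D$. It belongs to $Y_0$ because $p^-\in\mathrm{core}(b)\subseteq\sigma(b)$. In class 1, no member of $\Lambda$ is adjacent to a free concept. Hence $\mathrm{core}(b)\subseteq\sigma(b)$ for all $b$, and $M^*\subseteq Y_0$. This proves the claim.

The members of $\tau(a)$ are pairwise non-adjacent, and a functional end $(a,p)$ occurs in $Y_0$ only in the link $p(a,\beta(a,p))$. So $Y_0$ is consistent.

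Now let $f\in A\setminus K$, and let $(a,q)$ be a closed end of $f$. We show that $f$ conflicts with a fact of $Y_0$.

- If $q$ is functional, then $\tau(a)$ contains $q$ or a neighbour of $q$, since otherwise $q$ could have been added to $\sigma(a)$.
- If $q$ is free, choose $p$ maximal among the concepts with $p>q$ and $(a,p)$ full. Then $p$ is strong and $(a,p)$ is not closed, so $p\in\mathrm{top}(a)$. Either $p\in\tau(a)$, or $\xi_a=1$ and $t_a\sim p$. In the second case, $t_a\sim q$ by (1). So $\tau(a)$ contains a neighbour of $q$.

Let $\rho(A)$ be a maximal consistent subset of $K$ that contains $Y_0$. By the above, it is a b-repair of $A$.

**Memory.** The service stores $K\setminus\rho(A)$. Together with the visible ABox this gives $K$, which it updates by (2).

The stored set contains $O(nk)$ facts that are not links, belong to lists, or belong to $M\setminus M^*$. They take $O(nk\log n)$ bits. Its other facts lie in $M^*\setminus Y_0$. In class 1 there are none. In class 3/2 each of them mentions an individual of $D$, so bit vectors store them in $O(n|D|)$ bits. Both bounds follow. ∎

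## D Superlinear Lower Bounds

For sets $S,V$ of individuals, we write $p(S,V)=\{p(a,b)\mid a\in S,\ b\in V\}$.

**Lemma D.1.** *If a target $t$ is adjacent to a free concept $q$, then $h_T(n)=\Omega(n^{3/2})$.*

*Proof.* Let $s=t^-$, $d=\lfloor\sqrt n/2\rfloor$ and $m=d^2$. Take disjoint sets $S,V,U$ of sizes $m,2m,m$, and let $X=s(S,V)\cup q(V,U)$.

As $s$ is functional, $\rho(X)$ uses $t$ at no more than $m$ individuals. Choose $V'\subseteq V$ of size $m$ avoiding them. Then $q(V',U)\subseteq\rho(X)$, so each fact of $q(V',U)$ is alive in every subset of $X$ that contains it.

Split $S$ and $V'$ into $d$ parts $S_i$ and $V_i$ of size $d$. Let $A_0$ be the union of the *blocks* $s(S_i,V_i)$.

**Case 1: in at least $d/2$ blocks, all facts are alive in $A_0$.** A consistent subset of $A_0$ has at most $m$ facts. So the union of these blocks is $(d^3/2-m)$-hard.

**Case 2: for at least $d/2$ indices $i$, some fact $s(a_i,b_i)$ of block $i$ is dead in $A_0$.** Let $W$ be the union of the sets $q(V_i\setminus\{b_i\},U)$ over these indices. Its facts are alive in $A_0\cup W$.

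Let $W'\subseteq W$. The fact $s(a_i,b_i)$ is missing from $\rho(A_0\cup W')$, and it has no conflict at $b_i$. So this repair contains $s(a_i,b)$ for some $b\in V_i\setminus\{b_i\}$. Every consistent superset then omits the $m$ facts of $q(\{b\},U)\subseteq W$. Thus Lemma A.1(2) applies with $\lambda=d^3/2$.

In both cases, $h\ge d^3/2-O(n\log n)$. ∎

The next proof uses the shared and private vertices of Assadi et al. [2015], with private matchings of size one.

**Lemma D.2.** *If $T$ has a one-to-one role, then $h_T(n)=\Omega(n^2)$.*

*Proof.* Let $p$ and $p^-$ be functional, and let $m=\lfloor n/8\rfloor$. Take disjoint sets $V,V'$ of size $4m$. The consistent subsets of $p(V,V')$ are the matchings.

Choose uniformly at random sets $S\subseteq V$ and $S'\subseteq V'$ of size $m$, and enumerations $u_1,\dots,u_{3m}$ of $V\setminus S$ and $v_1,\dots,v_{3m}$ of $V'\setminus S'$. Put

$$A_i=p(S\cup\{u_i\},\,S'\cup\{v_i\}),\qquad X=\bigcup_iA_i.$$

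At most $2m$ facts of $\rho(X)$ meet $S\cup S'$, and each of them meets at most one pair $\{u_i,v_i\}$. By maximality, $p(u_i,v_i)\in\rho(X)$ for at least $m$ indices. So for a uniformly random $i$, this fact is alive in $A_i$ with probability at least $1/3$.

Given $A_i$, the fact $p(u_i,v_i)$ is uniformly distributed in $A_i$. Hence some value of $A_i$ has at least $(m+1)^2/3$ alive facts. A matching contains at most $m+1$ of them, so they form an $\Omega(n^2)$-hard set. ∎

**Lemma D.3.** *If the free concepts have no safe ranking, then $h_T(n)=\Omega(n^2)$.*

*Proof.* Let $\varphi$ be the number of free concepts and $\eta$ the number of adjacent pairs among them. We have $\eta\ge1$, since otherwise the empty order is a safe ranking. Put $m=\lfloor n/(\varphi+2)\rfloor$. Take disjoint sets $S$, $V$, and $U_p$ for each free $p$, all of size $m$. For $a\in V$, let $G(a,p)=p(\{a\},U_p)$.

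Call an ABox *tame* if, for each free $p$, it uses only $p^-$ at the individuals of $U_p$. No conflict occurs at these individuals, which gives:

> **(∗)** If $X$ is tame and a fact of $G(a,q)\cap X$ is missing from $\rho(X)$, then $\rho(X)$ uses at $a$ some neighbour of $q$, and hence does not use $q$ at $a$.

For adjacent free concepts $p,q$ and $b\in V$, put

$$C_b^{pq}=\bigcup_{a\in V\setminus\{b\}}\big(G(a,p)\cup G(a,q)\big).$$

This ABox does not mention $b$. Call $a\in V$ *good* if, for all adjacent free $p,q$ and all $b\in V\setminus\{a\}$, some fact of $G(a,p)\cup G(a,q)$ is dead in $C_b^{pq}$. We find an $\Omega(n^2)$-hard set in every case.

**Step 1: few good individuals.** Suppose at least $m/2$ individuals are not good. Then for one pair $p\sim q$ there are at least $m/(2\eta)$ individuals $a$, each with a witness $b(a)\ne a$, such that all facts of $G(a,p)\cup G(a,q)$ are alive in $C_{b(a)}^{pq}$.

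For a uniformly random $J\subseteq V$, we have $a\in J$ and $b(a)\notin J$ with probability $1/4$. So there is a set $V_0$ of at least $m/(8\eta)$ such individuals that contains none of their witnesses. Let

$$W=\bigcup_{a\in V_0}\big(G(a,p)\cup G(a,q)\big).$$

For each $a\in V_0$ we have $W\subseteq C_{b(a)}^{pq}$, so all facts of $W$ are alive in $W$. A consistent set omits $G(a,p)$ or $G(a,q)$ for each $a$. Hence $W$ is $m|V_0|$-hard.

From now on, at least $m/2$ individuals are good.

**Step 2: extracting an orientation.** For good $a$ and adjacent free $p,q$, write $p>_aq$ if some fact of $G(a,q)$ is dead in $C_b^{pq}$ for some $b\ne a$. Every adjacent pair receives at least one direction.

Suppose $p>_aq>_ar$, and let $X$ be the union of two witnessing ABoxes. It uses only $p,q,r$ at $a$. By (∗), $\rho(X)$ uses neither $q$ nor $r$ at $a$, but does use a neighbour of $r$. This neighbour is $p$, so $p\ne r$ and $p\sim r$. If also $r>_ap$, we add a third witness to $X$. Then (∗) excludes all three concepts at $a$ while requiring one of them, which is impossible. Hence $p>_ar$, and $>_a$ is a transitive orientation.

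By pigeonhole, a set $V'$ of at least $m/2^{\eta+1}$ good individuals share one orientation $>$. If $p>q$ and $a\in V'$, the dead facts provided by goodness cannot lie in $G(a,p)$. So for *every* $b\ne a$, some fact of $G(a,q)$ is dead in $C_b^{pq}$. With (∗), this gives:

> **(†)** Let $p>q$, let $a,b\in V'$ be distinct, and let $X\supseteq C_b^{pq}$ be tame. Then $\rho(X)$ uses at $a$ some neighbour of $q$, and does not use $q$ at $a$.

By hypothesis, $>$ is either not a ranking or not safe.

**Step 3: $>$ is not a ranking.** Let $x>p$ and $p^->y$. Take disjoint sets $V_1,V_2\subseteq V'$ of size $m'=\lfloor|V'|/2\rfloor$, and put

$$W=p(V_1,V_2)\cup\bigcup_{b\in V_2}G(b,y).$$

All facts of $W$ are alive in $W$:

- For $f\in G(b,y)$, take $X=W\cup C_b^{xp}$. By (†), $\rho(X)$ uses $p$ at no individual of $V_1$, so it contains no fact of $p(V_1,V_2)$. No other fact of $X$ conflicts with $f$. Hence $f\in\rho(X)$.
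- For $f=p(a,b)$ with $a\in V_1$ and $b\in V_2$, take $X=W\cup C_a^{p^-y}$. This ABox uses only $p$ at $a$, and only $p^-$ and $y$ at $b$. By (†), $\rho(X)$ does not use $y$ at $b$. Hence $f\in\rho(X)$.

For each $b\in V_2$, a consistent set omits $G(b,y)$ or $p(V_1,\{b\})$. So $W$ is $(m')^2$-hard.

**Step 4: $>$ is not safe.** Let $t$ be a target with $t\sim q$, $q>z$ and $t\not\sim z$. Put $s=t^-$ and $W=s(S,V')$.

For $f=s(a,b)\in W$, take $X=W\cup C_b^{qz}$. At each $b'\in V'\setminus\{b\}$, the ABox $X$ uses only $q$, $z$ and $t$. By (†), $\rho(X)$ uses a neighbour of $z$ there. This must be $q$, so $\rho(X)$ does not use $t$ at $b'$. Thus $\rho(X)$ contains no fact $s(a,b')$ with $b'\ne b$. At $b$, the ABox $X$ uses only $t$, which is not functional. Hence $f\in\rho(X)$.

So all facts of $W$ are alive in $W$. A consistent set contains at most $m$ of them, and $W$ is $m(|V'|-1)$-hard. ∎

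## E Proofs of the Theorems

### E.1 Proof of Theorem 4.2

The upper bounds are Lemma B.1, Lemma C.1 and the trivial bound $O(n^2)$. The lower bounds are Lemma B.2 for class 1, Lemma D.1 for class 3/2, and Lemmas D.2 and D.3 for class 2. ∎

### E.2 Proof of Theorem 4.3

It suffices to decide whether a ranking, or a safe ranking, exists. Introduce one Boolean variable for the direction of each edge of $(\mathcal S,\sim)$, and forbid:

1. arcs $p\to q\to r$ with $p,r$ distinct and non-adjacent;
2. an arc $x\to p$ together with an arc $p^-\to y$;
3. when safety is required, an arc $q\to z$ such that $t\sim q$ and $t\not\sim z$ for some target $t$.

This is a 2-SAT instance of polynomial size, and every ranking of the required kind solves it.

Conversely, take a solution and consider its strongly connected components, as in [Bang-Jensen and Huang, 1995]. Suppose $p\to q$ joins different components and $q\to q'$ stays inside one. Condition 1 makes $p$ and $q'$ adjacent, and the arc must be $p\to q'$. The symmetric statement holds at the tail. So one arc between two components implies all arcs between them, in the same direction. The resulting order on components is transitive, again by condition 1.

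A graph that has an orientation satisfying condition 1 has a transitive orientation [Ghouila-Houri, 1962]. Reorienting each component in this way makes the whole orientation transitive.

Condition 2 is preserved, because a vertex that has an incoming (outgoing) arc afterwards had one before. Condition 3 is preserved, because the free neighbours of a target are closed under outgoing arcs and hence form a union of components. ∎

### E.3 Proof of Theorem 5.1

The c-repair $Y$ of $A$ consists of the facts of $A$ that have no conflict in $A$. The service stores the set $E$ of ends used by $A$, in $O(n)$ bits. Given a batch $B$, the c-repair of $A\cup B$ consists of the facts $f\in Y\cup B$ such that

1. $f$ conflicts with no fact of $B$;
2. $f$ has no end $(a,p)$ with $(a,q)\in E$ for some $q\sim p$; and
3. $f\in Y$, or no functional end of $f$ is in $E$.

These conditions exclude every conflict, and the first two are clearly necessary. If the third fails, then either $f$ shares a functional end with another fact of $A$, or $f\in A\setminus Y$. In both cases $f$ has a conflict in $A$.

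For the lower bound, take $m=\Omega(n)$ conflicting pairs $\{f_i,g_i\}$ on disjoint sets of individuals. For each $I\subseteq\{1,\dots,m\}$, the batch $\bigcup_{i\in I}\{f_i,g_i\}$ leaves the visible ABox empty. Inserting $f_i$ afterwards makes it visible iff $i\notin I$. So the memory distinguishes all $2^m$ sets $I$. ∎
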